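# THE NOISE TOLERANCE OF DETERMINISTIC DIRECT SEARCH ON CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic variable metric direct search is presented for minimizing a bounded convex function over a known convex body in $\mathbb R^n$. Each function value may carry an arbitrary error of up to a small constant times $\epsilon/n^2$. The method reaches accuracy $\epsilon$ in $O(n^4)$ evaluations, apart from logarithmic factors. It is shown that no deterministic method with a budget of $T\le e^{n/C}$ evaluations, where $C$ is an absolute constant, can improve this tolerance by more than a factor of order $\log^2T$. For convex functions with Lipschitz values or gradients, and a minimizer in a known ball, the deterministic tolerance is also found to within this factor at moderate accuracies. In the Lipschitz case its ratio to $\epsilon$ is, up to logarithms, the square of the known ratio for randomized methods.

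2020 *Mathematics subject classification*: primary 90C56; secondary 65K05, 90C25.

*Keywords and phrases*: derivative free, frames, approximately convex, evaluation complexity.

## 1. Introduction

Direct search methods for nonsmooth problems choose their directions in two ways. Frames built from positive bases [8] are deterministic and supply gradient estimates. Random directions are often added because those estimates can be very poor near a kink. The quasi-Newton method of Price [13] uses both: it takes central differences on a frame, and turns to a random search of a sphere when progress stops. Asymptotic theory does not show that the randomness is needed, since the random directions of mesh adaptive direct search [2] can be replaced by deterministic ones [1]. This paper shows that the two choices differ sharply when function values are inexact, and measures the difference on convex problems.

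The problem considered is

$$\text{minimize } f(x),\qquad x\in X\subseteq\mathbb R^n, \tag{1.1}$$

where $f$ is convex with least value $f^*$. An evaluation at $x$ returns a number within $\eta$ of $f(x)$. Nothing else is assumed about the errors, so averaging need not reduce them. A point with $f(x)\le f^*+\epsilon$ is sought.

Let $\mathcal F$ be the class of convex functions on $\mathbb R^n$ which are $L$-Lipschitz, have a $\beta$-Lipschitz gradient, and have a minimizer of norm at most $R$. One of $L$ and $\beta$ may be infinite, which removes that condition. Put

$$r=\max\{\epsilon/L,\ \sqrt{\epsilon/\beta}\},\qquad \kappa=\min\{n,\ R^2/r^2\}. \tag{1.2}$$

The *tolerance* $\eta^*(T)$ is the supremum of those $\eta$ for which some deterministic method solves every problem in $\mathcal F$ to accuracy $\epsilon$ within $T$ evaluations. The main result is that

$$\frac{\epsilon}{Cn\kappa}\ \le\ \eta^*(T)\ \le\ \frac{C\epsilon\log^2T}{n\kappa} \tag{1.3}$$

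whenever $R\ge64r$ and $Cn^2\kappa^2\log^2(2nR/r)\le T\le e^{n/C}$. Here $C$ is an absolute constant. Ignoring logarithms, the best accuracy that a deterministic method can guarantee in this range is therefore

$$\min\{\,n^2\eta,\ \ (nL^2R^2\eta)^{1/3},\ \ (n\beta R^2\eta)^{1/2}\,\}.$$

The first term is attained for every bounded convex function on a known convex body, with no Lipschitz condition. The last is the accuracy given by ordinary finite differences [6], which are thus nearly optimal when that term is the smallest.

The corresponding question for randomized methods has been answered for Lipschitz functions on bounded domains. Belloni et al. [5] showed that simulated annealing tolerates errors of order $\epsilon/n$. Singer and Vondrák [16] gave impossibility results. Risteski and Li [15] then showed that the tolerance with polynomially many evaluations is, up to logarithms,

$$\max\Big\{\frac{\epsilon^2}{LR\sqrt n},\ \frac{\epsilon}{n}\Big\}=\frac{\epsilon}{\sqrt{n\kappa}} .$$

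By (1.3), giving up randomness squares the ratio $\eta/\epsilon$. At high accuracy the loss is a factor of about $n$. Recent work on admissible noise for randomized methods on smooth problems includes [11].

Deterministic polynomial methods go back to Yudin and Nemirovsky (see [12]) and to Grötschel, Lovász and Schrijver [9]. Protasov [14] gave a method needing about $n^2$ exact values per digit of accuracy. Lee, Sidford and Vempala [10] obtained a similar count from very accurate values by sampling at random points. These works do not determine how large the errors may be, and we know of no earlier bound separating deterministic from randomized methods in this respect.

The method given here estimates no gradients. It uses frames to search a small sphere for a *high* point. The radius through that point then serves as the normal of a cutting plane, whether or not $f$ is smooth there. The sphere and frame come from the largest ellipsoid inside the current search region. Cutting at that ellipsoid is due to Tarasov, Khachiyan and Erlikh [17], and discarding constraints of small weight follows Vaidya [19].

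Section 2 describes the method and Section 3 proves its convergence. Section 4 gives the limit on all deterministic methods, and extends it to methods using few random bits. Section 5 notes what remains open.

## 2. The algorithm

The closed Euclidean unit ball is denoted by $\mathbb B$, the Frobenius norm by $\|\cdot\|_F$, and the $i$th coordinate vector by $e_i$. Only evaluations of $f$ are counted. The auxiliary geometric problems below do not involve $f$, and are assumed to be solved exactly.

**2.1. The sphere search** This search is given a centre $c$, an invertible matrix $A$, a finite ordered set $\mathcal V$ of unit vectors and a step size $\ell\in(0,1)$. The value returned by an evaluation at $c+Au$ is written $F(u)$. The frame around a unit vector $u$ consists of the points

$$u_v=\frac{u+\ell v}{\|u+\ell v\|},\qquad v\in\mathcal V .$$

---

**Algorithm 1:** The sphere search.

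**Step 1** Evaluate $F(e_1)$ and $F(-e_1)$. Let $u$ be whichever of $\pm e_1$ has the larger value, and set $F_0=F(u)$.

**Step 2** Evaluate $F(u_v)$ for each $v\in\mathcal V$.

**Step 3** If $F(u_v)>F(u)+\ell^2(F(u)-F_0+\epsilon)$ for some $v$, replace $u$ by the first such $u_v$, retain its value, and go to Step 2.

**Step 4** Return $u$, the point $y=c+Au$ and the value $F(u)$.

---

The increase required in Step 3 grows with the increase already achieved. This makes the number of moves logarithmic in the range of $f$.

**2.2. The variable metric method** Let $P$ be a bounded polyhedron with nonempty interior, given by a list of linear constraints. Let $c+B\mathbb B$ be the ellipsoid of largest volume in $P$. Let $v_i$ be the outward unit normal of constraint $i$ in the coordinates $z=B^{-1}(x-c)$. John's theorem (see [3]) provides weights $w_i\ge0$ such that

$$\sum_i w_iv_iv_i^T=I,\qquad \sum_i w_iv_i=0,\qquad \sum_i w_i=n. \tag{2.1}$$

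A constraint can have positive weight only if it touches the ellipsoid, in which case it reads $v_i^Tz\le1$. John's theorem also shows that a convex body whose largest ellipsoid is $\mathbb B$ lies in $n\mathbb B$.

Suppose $X$ is a known convex body, and a bound $\Delta$ on $f-f^*$ over $X$ is given. Coordinates are chosen so that the largest ellipsoid in $X$ is $\mathbb B$.

---

**Algorithm 2:** The variable metric method.

**Step 1** Set $P=[-n,n]^n$ and $K=\lceil128n\ln(n(1+\Delta/\epsilon))\rceil+2n+1$.

**Step 2** Find $c$, $B$, the normals $v_i$ and the weights $w_i$ for $P$. If some constraint has $w_i<1/256$, delete one such constraint and repeat Step 2.

**Step 3** Set $A=B/4$. If $c+A\mathbb B$ lies in the interior of $X$, obtain $u$ from Algorithm 1 with $\mathcal V=\{v_i\}$ and $\ell=1/(64n)$. Otherwise choose a unit vector $u$ with $u^TA^{-1}(x-c)\le1$ for all $x\in X$.

**Step 4** Add the constraint $u^TA^{-1}(x-c)\le2$ to $P$. If fewer than $K$ constraints have been added, go to Step 2.

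**Step 5** Among the points $y$ returned by Algorithm 1, output one with the least returned value.

---

In the second case of Step 3, some point of $c+A\mathbb B$ lies outside the interior of $X$. Separating it from $X$ gives $u$.

**2.3. The fixed metric method** At moderate accuracy a fixed metric tolerates larger errors. Let $X=\mathbb R^n$, let $0<\rho\le R$, and choose an integer $k$ with $1\le k\le n$. Split the coordinates into $m=\lceil n/k\rceil$ blocks of size at most $k$. In the unit sphere of each block take a $1/2$-net with at most $5^k$ points, and let $\mathcal V$ be the union of these nets. For $k=1$ this is the maximal positive basis $\{\pm e_1,\dots,\pm e_n\}$.

---

**Algorithm 3:** The fixed metric method.

**Step 1** Set $c=0$, $A=\rho I/4$, $\Lambda=24\sqrt m\,R/\rho$ and $\ell=1/(16\Lambda)$.

**Step 2** Obtain $u$ from Algorithm 1. Replace $c$ by the point of $R\mathbb B$ nearest to $c-\rho u/2$.

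**Step 3** Repeat Step 2 until it has been performed $\lceil4R^2/\rho^2\rceil$ times. Then output as in Step 5 of Algorithm 2.

---

## 3. Convergence

The analysis allows errors that grow with the height of $f$ above its minimum. Define

$$h(x)=f(x)-f^*+\epsilon\ \ge\ \epsilon .$$

**Assumption 3.1.** The set $X$ is closed and convex with nonempty interior. The function $f$ is finite and convex on $X$, and attains its least value $f^*$ there. Each evaluation at $x\in X$ returns a number within $\zeta h(x)$ of $f(x)$.

The errors may depend on all earlier evaluations. Errors bounded by $\zeta\epsilon$ are a special case, and the algorithms do not need to know $f^*$.

The first result shows that the sphere search ends quickly, and that all points lying well beyond its final point are high.

**Proposition 3.2.** *Let Assumption 3.1 hold, and let $\Lambda\ge1$, $\ell=1/(16\Lambda)$ and $\zeta\le\ell^2$. Suppose $c+A\mathbb B$ lies in the interior of $X$, and $f\le f^*+\Delta$ on this ellipsoid. Then Algorithm 1 halts within*

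$$2+|\mathcal V|\big(1+2\ell^{-2}\ln(2+2\Delta/\epsilon)\big)$$

*evaluations. If $x=c+Az\in X$, where $-z\in\Lambda\operatorname{conv}\mathcal V$ and $u^Tz\ge2$, then $h(x)>h(y)/2$.*

*Proof.* Write $\psi(z)=h(c+Az)$. Each returned value satisfies

$$(1-\zeta)\psi(u)\le F(u)-f^*+\epsilon\le(1+\zeta)\psi(u). \tag{3.1}$$

Let $G=F(u)-F_0+\epsilon$. Initially $G=\epsilon$, and each move multiplies $G$ by more than $1+\ell^2$. As $F_0-f^*+\epsilon\ge(1-\zeta)\epsilon$, at all times

$$G\le(1+\zeta)\psi(u)+\zeta\epsilon\le2\psi(u)\le2(\Delta+\epsilon).$$

The bound on the number of evaluations follows from $\ln(1+\ell^2)\ge\ell^2/2$.

Now let $u$ be the final vector, and put $H=\psi(u)$. Since Step 3 fails, (3.1) and $G\le2H$ give

$$\psi(u_v)\le\frac{1+3\ell^2}{1-\ell^2}H\le(1+5\ell^2)H\qquad\text{for all }v\in\mathcal V. \tag{3.2}$$

Convexity gives $\psi(0)\le\max\psi(\pm e_1)$. The choice in Step 1 and the inequality $F(u)\ge F_0$ then yield

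$$\psi(0)\le\frac{1+\zeta}{1-\zeta}H\le(1+3\ell^2)H.$$

Let $g$ be a subgradient of $\psi$ at $u$, and set $M=g^Tu$ and $M_+=\max\{M,0\}$. Then

$$M\ge H-\psi(0)\ge-3\ell^2H. \tag{3.3}$$

Fix $v\in\mathcal V$ and put $t=\|u+\ell v\|\le17/16$. By (3.2), $g^Tu_v\le M+5\ell^2H$. Multiplying by $t$ gives

$$\ell\,g^Tv\le(t-1)M+6\ell^2H.$$

The inequalities $u^T(u+\ell v)\le t\le(1+t^2)/2$ show that $0\le t-1-\ell u^Tv\le\ell^2/2$. Hence

$$(g-Mu)^Tv\le\ell\,(M_+/2+6H).$$

This holds for every $v\in\mathcal V$, so $-z\in\Lambda\operatorname{conv}\mathcal V$ implies that

$$(g-Mu)^Tz\ge-\frac{M_+}{32}-\frac{3H}{8}.$$

The subgradient inequality $\psi(z)\ge H+g^T(z-u)$ now gives

$$\psi(z)\ge\frac{5H}{8}+M(u^Tz-1)-\frac{M_+}{32}.$$

If $M\ge0$, the last two terms have a nonnegative sum, because $u^Tz\ge2$. If $M<0$, then (3.3) and $\|z\|\le\Lambda$ show that their sum is at least $-3\ell^2\Lambda H\ge-3H/256$. In both cases $\psi(z)>H/2$. □

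The permitted error is of order $\Lambda^{-2}$, so the frame must cover the search region with $\Lambda$ as small as possible. The normals in (2.1) do this with $\Lambda$ of order $n$. The next result also controls the potential $\Phi(P)=\ln|\det B|$.

**Proposition 3.3.** *Let $P$, $c$, $B$, $v_i$ and $w_i$ be as in Section 2.2, and let $z=B^{-1}(x-c)$.*

(a) *Every $x\in P$ satisfies $-z\in n\operatorname{conv}\{v_i:w_i>0\}$.*

(b) *Adding a constraint $u^Tz\le1/2$ with $\|u\|=1$ reduces $\Phi$ by at least $1/64$.*

(c) *Deleting a constraint of weight less than $1/256$ leaves $P$ bounded, and increases $\Phi$ by at most $1/128$.*

*Proof.* Work in the coordinates $z$, so that $\Phi(P)=0$. All sums are over constraints of positive weight. For scalars $\alpha_i$ and any matrix $Y$, (2.1) and the Cauchy–Schwarz inequality give

$$\Big\|\sum_iw_i\alpha_iv_i\Big\|^2\le\sum_iw_i\alpha_i^2,\qquad \sum_iw_i\|Yv_i\|^2=\|Y\|_F^2. \tag{3.4}$$

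(a) By (2.1), $-z=\sum_iw_i(1-v_i^Tz)v_i$. The coefficients are nonnegative and sum to $n$.

(b) Let $a+S\mathbb B$ be the largest ellipsoid in the new polyhedron, with $S$ symmetric and positive definite. Suppose that $\ln\det S>-1/64$. The numbers

$$\sigma_i=1-v_i^Ta-\|Sv_i\|$$

are nonnegative. Since $\operatorname{tr}S\le\sum_iw_i\|Sv_i\|$, it follows that

$$0\le\sum_iw_i\sigma_i\le n-\operatorname{tr}S\le-\ln\det S<1/64 .$$

In particular $\operatorname{tr}S\le n$, so the eigenvalues $s_j$ of $S$ satisfy $\sum_j(s_j-1-\ln s_j)<1/64$. This forces $s_j<3/2$, and in that range $s-1-\ln s\ge(s-1)^2/3$. Thus $\|S-I\|_F<0.22$. Next,

$$a=\sum_iw_i(v_i^Ta)v_i=\sum_iw_i(1-\|Sv_i\|)v_i-\sum_iw_i\sigma_iv_i .$$

As $\big|1-\|Sv_i\|\big|\le\|(S-I)v_i\|$, (3.4) gives $\|a\|<0.22+1/64$. Therefore

$$u^Ta+\|Su\|>1-0.44-1/64>1/2,$$

and the ellipsoid violates the new constraint. This is a contradiction.

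(c) Let constraint $j$ be deleted. Put $\delta=w_j/(1-w_j)<1/255$ and $p=\delta v_j$. For $i\ne j$ define $w_i'=w_i(1+v_i^Tp)\ge0$. From (2.1),

$$\sum_{i\ne j}w_i'v_i=-w_jv_j+(1-w_j)p=0,\qquad \sum_{i\ne j}w_i'=n-\delta .$$

Write $\sum_{i\ne j}w_i'v_iv_i^T=I+E$. Then $\operatorname{tr}E=-\delta$ and

$$E=-w_jv_jv_j^T+\sum_{i\ne j}w_i(v_i^Tp)v_iv_i^T .$$

By Cauchy–Schwarz and (3.4), the inner product of the last sum with any matrix $Y$ is at most $\|p\|\,\|Y\|_F$. Hence $\|E\|_F\le2\delta$. So $I+E$ is positive definite, and

$$\ln\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2\ge-\delta-4\delta^2>-1/128 .$$

A recession direction $d$ of the new polyhedron has $v_i^Td\le0$ for $i\ne j$, while $\sum_{i\ne j}w_i'v_i^Td=0$. Thus $(I+E)d=0$, and so $d=0$. This proves boundedness.

Finally, let $a+S\mathbb B$ lie in the new polyhedron, with $S$ symmetric and positive definite. Then

$$\operatorname{tr}(S(I+E))\le\sum_{i\ne j}w_i'\|Sv_i\|\le\sum_{i\ne j}w_i'(1-v_i^Ta)\le n .$$

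The arithmetic–geometric mean inequality gives $\det S\,\det(I+E)\le1$, and hence $\ln\det S<1/128$. □

These two propositions combine to give the main convergence result.

**Theorem 3.4.** *Let Assumption 3.1 hold with $X$ bounded, $f\le f^*+\Delta$ on $X$, and $\zeta\le(64n)^{-2}$. Then Algorithm 2 outputs a point of $X$ at which $f\le f^*+4\epsilon$. It uses*

$$O\big(n^4\log^2(n(2+\Delta/\epsilon))\big)$$

*evaluations, all in $X$.*

*Proof.* When Step 3 is reached, every weight is at least $1/256$, so $|\mathcal V|\le256n$. Since $A=B/4$, Proposition 3.3(a) shows that

$$-A^{-1}(x-c)\in\Lambda\operatorname{conv}\mathcal V\qquad\text{for all }x\in P,$$

with $\Lambda=4n$. Proposition 3.2 therefore applies to each sphere search. There are at most $K$ searches, which gives the evaluation count.

Let $x^*$ be a minimizer, and define

$$\mu=\frac{\epsilon}{\Delta+\epsilon},\qquad Z=x^*+\mu(X-x^*).$$

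Then $Z\subseteq X$, and convexity gives $h\le2\epsilon$ on $Z$. Also $Z$ contains a ball of radius $\mu$.

Initially $Z\subseteq P$ and $\Phi(P)=n\ln n$. At most $2n+K$ constraints are ever deleted. By Proposition 3.3, the final polyhedron satisfies

$$\Phi(P)\le n\ln n-\frac{K}{64}+\frac{2n+K}{128}<n\ln\mu,$$

and so it does not contain $Z$.

Consider the first added constraint that excludes a point $x\in Z$. This point was in $P$ just beforehand. Constraints from the second case of Step 3 exclude no point of $X$, so this constraint came from a sphere search. Proposition 3.2 shows that the point $y$ returned by that search has $h(y)<2h(x)\le4\epsilon$.

The output has a returned value no greater than that of $y$. By (3.1), its value of $h$ is at most $4\epsilon(1+\zeta)/(1-\zeta)\le5\epsilon$. □

The fixed metric method replaces the volume argument with a distance argument.

**Theorem 3.5.** *Let Assumption 3.1 hold with $X=\mathbb R^n$. Suppose $f\le f^*+\epsilon$ on $x^*+\rho\mathbb B$, where $\|x^*\|\le R$ and $0<\rho\le R$, and suppose $f\le f^*+\Delta$ on $2R\mathbb B$. If*

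$$\zeta\le\frac{\rho^2}{384^2\lceil n/k\rceil R^2},$$

*then Algorithm 3 outputs a point at which $f\le f^*+4\epsilon$. It uses $O\big(5^kn^2(R/\rho)^4\log(2+\Delta/\epsilon)\big)$ evaluations.*

*Proof.* The convex hull of a $1/2$-net of a unit sphere contains the concentric ball of radius $1/2$. The norms of the $m$ blocks of a vector $z$ sum to at most $\sqrt m\|z\|$. Hence $\Lambda\operatorname{conv}\mathcal V$ contains $(12R/\rho)\mathbb B$. Every $x\in x^*+\rho\mathbb B$ has $\|A^{-1}(x-c)\|\le12R/\rho$, so Proposition 3.2 applies to all such points. It also gives the evaluation count.

Suppose a search returns $u$ and $y$ with $h(y)\ge4\epsilon$. The point $x=x^*+\rho u$ has $h(x)\le h(y)/2$. Thus $u^T(x-c)<\rho/2$, which is to say that $u^T(c-x^*)>\rho/2$. It follows that

$$\|c-\rho u/2-x^*\|^2<\|c-x^*\|^2-\rho^2/4 .$$

Projection onto $R\mathbb B$ does not increase the distance to $x^*$. This reduction cannot occur in all $\lceil4R^2/\rho^2\rceil$ iterations, so some search returns $y$ with $h(y)<4\epsilon$. The proof ends as for Theorem 3.4. □

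**Corollary 3.6.** *There is an absolute constant $C$ with the following property. If $r\le R$ and all errors are at most $\epsilon/(Cn\kappa)$, then a deterministic method solves every problem in $\mathcal F$ to accuracy $\epsilon$ within $Cn^2\kappa^2\log^2(2nR/r)$ evaluations.*

*Proof.* At distance $d$ from a minimizer, $f-f^*\le\min\{Ld,\ \beta d^2/2\}$. So $f-f^*\le\epsilon/4$ within distance $r/4$ of a minimizer, and $f-f^*\le9\epsilon R^2/r^2$ on $2R\mathbb B$. Use $\epsilon/4$ in place of $\epsilon$ in the preceding theorems. If $\kappa=n$, apply Theorem 3.4 with $X=R\mathbb B$. Otherwise apply Theorem 3.5 with $k=1$ and $\rho=r/4$. □

## 4. A limit for all deterministic methods

The methods considered in this section may evaluate $f$ anywhere in $\mathbb R^n$, and may do any amount of computation. Each is run against one fixed radial function. A second convex function is then built which nearly agrees with the first at every point used, but has a much lower minimum elsewhere.

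Hiding the minimizer in an unexplored direction is the basis of the randomized bounds in [15, 16]. A similar idea underlies the deterministic volume bound of Bárány and Füredi [4], and tangent planes are used to shield a minimizer in [7]. The extra step here is to choose the direction nearly orthogonal to all *differences* of the points used. The tangent planes can then be tilted about their own points of contact, which makes the errors quadratic in the tilt. The resulting function is smoothed as in the interpolation results of [18].

Define

$$\phi(x)=\begin{cases}\|x\|^2/2,&\|x\|\le1,\\ \|x\|-1/2,&\|x\|>1.\end{cases}$$

**Proposition 4.1.** *Let $Q\subset\mathbb R^n$ contain the origin and have at most $N$ points, where $N\ge2$. Put $\theta=2\sqrt{(\ln N)/n}$, and let $2\le\sigma\le1/(16\theta)$. Then there is a convex, $1$-Lipschitz function $W$ with an $8$-Lipschitz gradient such that*

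$$\phi(p)\le W(p)\le\phi(p)+\frac{\theta^2}{16\sigma^2}\qquad\text{for all }p\in Q. \tag{4.1}$$

*The least value of $W$ is $-1/16$, and it is attained at a point of norm $\sigma$.*

*Proof.* For a uniformly random unit vector $u$ and fixed $d\ne0$, the probability that $u^Td>\theta\|d\|$ is at most $e^{-n\theta^2/2}=N^{-2}$ (see [3]). There are fewer than $N^2$ ordered pairs of distinct points in $Q$. Hence some unit vector $u$ satisfies

$$|u^T(p-q)|\le\theta\|p-q\|\qquad\text{for all }p,q\in Q. \tag{4.2}$$

Put $t=1/(4\sigma)\le1/8$. For $q\in Q$ define

$$s_q=\|\nabla\phi(q)\|=\min\{\|q\|,1\},\qquad \chi_q=\max\{1-2s_q,0\},\qquad g_q=\nabla\phi(q)-t\chi_qu,$$

and the affine function

$$a_q(x)=\phi(q)+g_q^T(x-q)+\|g_q\|^2/16 .$$

Let

$$W_0(x)=\max\Big\{-\frac1{16},\ \max_{q\in Q}a_q(x)\Big\},\qquad W(x)=\min_z\big\{W_0(z)+4\|x-z\|^2\big\}.$$

Each $\|g_q\|\le1$, so $W_0$ is convex and $1$-Lipschitz. Its Moreau envelope $W$ has the same two properties and an $8$-Lipschitz gradient. Also $-1/16\le W\le W_0$.

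*The lower bound in (4.1).* Replacing $W_0$ by $a_p$ in the definition of $W$ gives

$$W(p)\ge a_p(p)-\|g_p\|^2/16=\phi(p).$$

*The upper bound in (4.1).* Taking $z=p-g_p/8$ gives $W(p)\le W_0(z)+\|g_p\|^2/16$. The pieces of $W_0$ are examined in turn. Note that

$$\|g_q\|^2/16\le(s_q^2+t^2\chi_q^2)/8\le s_q^2/8+\chi_q/512 . \tag{4.3}$$

As $\phi(p)\ge s_p^2/2$, the constant piece satisfies $-1/16+\|g_p\|^2/16\le\phi(p)$.

For the piece $a_q$, put $d=\|p-q\|$ and

$$D=\phi(p)-\phi(q)-\nabla\phi(q)^T(p-q).$$

Expanding gives

$$a_q(z)+\frac{\|g_p\|^2}{16}=\phi(p)-D-t\chi_qu^T(p-q)+\frac{\|g_p-g_q\|^2}{16}. \tag{4.4}$$

Since $\phi$ is convex with a $1$-Lipschitz gradient, $D\ge\|\nabla\phi(p)-\nabla\phi(q)\|^2/2$. The definition of $g_q$ gives

$$\|g_p-g_q\|\le(1+2t)\|\nabla\phi(p)-\nabla\phi(q)\|.$$

The last term of (4.4) is therefore at most $D/2$. By (4.2), the whole expression exceeds $\phi(p)$ by at most

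$$t\chi_q\theta d-D/2 .$$

This excess is nonpositive if $\chi_q=0$. Otherwise $\|q\|<1/2$, and $\phi$ is quadratic within distance $1/2$ of $q$. If $d\le1/2$, then $D=d^2/2$, and the excess is at most $t\theta d-d^2/4\le t^2\theta^2$. If $d>1/2$, convexity gives $D\ge d/4$, and the excess is nonpositive because $t\theta\le1/8$. As $t^2\theta^2=\theta^2/(16\sigma^2)$, this proves (4.1).

*The minimum.* Let $x^*=\sigma u$. Since $0\in Q$, (4.2) gives

$$\nabla\phi(q)^Tx^*\le\sigma\theta s_q\le s_q/16 .$$

Direct calculation shows that $\phi(q)-\nabla\phi(q)^Tq=-s_q^2/2$. If $\chi_q>0$, then $\|q\|<1/2$, and so

$$t\,u^T(x^*-q)\ge\frac{\sigma-1/2}{4\sigma}\ge\frac3{16}.$$

Together with (4.3), these give

$$a_q(x^*)\le-\frac38s_q^2+\frac{s_q}{16}-\frac{\chi_q}{6}.$$

The right-hand side increases with $s_q$ on $[0,1/2]$ and decreases on $[1/2,1]$. Its value at $s_q=1/2$ is $-1/16$. Hence $W_0(x^*)=-1/16$, and so $W(x^*)=-1/16$. □

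A method using at most $b$ random bits is a family of at most $2^b$ deterministic methods. Proposition 4.1 defeats all of them with one function. The case $b=0$ covers every deterministic method.

**Theorem 4.2.** *Let $R\ge64r$. Consider any method for $\mathcal F$ that uses at most $T$ evaluations and at most $b$ random bits. Suppose that $\lambda=\ln(2^b(T+2))\le n/4096$. Then there are $f\in\mathcal F$ and a fixed function $\tilde f$ with*

$$\sup_x|\tilde f(x)-f(x)|\le2^{13}\epsilon\,\max\Big\{\frac{\lambda r^2}{nR^2},\ \frac{\lambda^2}{n^2}\Big\}, \tag{4.5}$$

*such that every run of the method on the values of $\tilde f$ outputs a point at which $f\ge f^*+2\epsilon$.*

*Proof.* The function $f_0(x)=32\epsilon\,\phi(x/(32r))$ belongs to $\mathcal F$. Run the method on the exact values of $f_0$, once for each string of random bits. Let $Q'$ consist of the origin, all points evaluated, and all outputs. Then $Q'$ has at most $N=e^\lambda$ points.

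Here $\theta^2=4\lambda/n\le1/1024$. Apply Proposition 4.1 to $Q=Q'/(32r)$ with

$$\sigma=\min\Big\{\frac{R}{32r},\ \frac1{16\theta}\Big\}\ge2,$$

and set $f(x)=32\epsilon\,W(x/(32r))$. This function has Lipschitz constant $\epsilon/r\le L$, and its gradient has Lipschitz constant $\epsilon/(4r^2)\le\beta$. It has a minimizer of norm $32r\sigma\le R$. Thus $f\in\mathcal F$, and $f^*=-2\epsilon$.

Let $\tilde f$ equal $f_0$ on $Q'$ and $f$ elsewhere. By (4.1), $|\tilde f-f|\le2\epsilon\theta^2/\sigma^2$, which is the bound in (4.5). By induction on the evaluations, each run on $\tilde f$ coincides with the corresponding run on $f_0$. Its output therefore lies in $Q'$, where $f\ge f_0\ge0=f^*+2\epsilon$. □

The results of the last two sections can now be compared.

**Corollary 4.3.** *Let $R\ge64r$. There is an absolute constant $C$ for which the following hold.*

(a) *If $Cn^2\kappa^2\log^2(2nR/r)\le T\le e^{n/C}$, then $\eta^*(T)$ satisfies (1.3).*

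(b) *If $Cn^8\le T\le e^{n/C}$ and $R^2/r^2\le n/\ln T$, then $\eta^*(T)$ is within a factor $C$ of $\epsilon r^2\ln T/(nR^2)$.*

(c) *Let $R^2/r^2\ge n\ge C$. If a method with $T$ evaluations and $b$ random bits succeeds with positive probability on every problem in $\mathcal F$ with errors at most $\epsilon/n$, then $b+\ln(T+2)\ge\sqrt n/91$.*

*Proof.* For $\lambda\ge1$, the right-hand side of (4.5) is at most $2^{13}\epsilon\lambda^2/(n\kappa)$. With Corollary 3.6, this gives (a).

Under the conditions of (b), the right-hand side of (4.5) is $O(\epsilon r^2\ln T/(nR^2))$. For the matching method, apply Theorem 3.5 as in Corollary 3.6, but with $k=\lfloor(\ln T)/4\rfloor$. It tolerates errors of order $\epsilon r^2k/(nR^2)$. It uses $O(T^{0.41}n^4\log n)$ evaluations, which is at most $T$ for large enough $C$.

For (c), suppose the stated inequality fails. Then $\lambda<\sqrt n/91$, so Theorem 4.2 applies when $n$ is large. The errors in (4.5) are less than $\epsilon/n$, because $91^2>2^{13}$. The method then fails on every run, which is a contradiction. □

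## 5. Conclusion

A deterministic frame-based method has been given which minimizes any bounded convex function on a known convex body to accuracy of order $\epsilon$, despite errors of order $\epsilon/n^2$. Its cuts come from a search for a high point on a sphere, and do not depend on the accuracy of any gradient estimate.

For the budgets in Corollary 4.3, no deterministic method tolerates errors larger by more than a factor of order $\log^2T$ once $R/r\ge\max\{64,\sqrt n\}$, even on smooth functions. Randomized methods are known to tolerate errors of order $\epsilon/n$. Random search therefore has an advantage that no fixed sequence of directions can reproduce within a polynomial budget. Obtaining it within such a budget requires $\Omega(\sqrt n)$ random bits.

At moderate accuracy the tolerance has been determined up to a constant, but at high accuracy the factor $\log^2T$ remains. The count of about $n^4$ evaluations has not been shown to be necessary. The results concern convex problems and numbers of evaluations only. The constants have not been tuned, and no numerical performance is claimed.
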